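# Convergence of the Edge-Preserving Multiplicative Regularization Iteration with Bound Constraints and White Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Most regularization methods ask the user for a parameter or a stopping index. Multiplicative regularization was designed to avoid this choice. Its existing convergence theory concerns a quadratic model, whereas the version used in imaging is a nonconvex, edge-preserving iteration.

We prove error bounds for the Gauss–Newton form of this iteration. We assume bound constraints, Gaussian white noise of unknown level $\sigma$, and at least twice as many measurements as unknowns. The forward map must satisfy a two-sided smoothing estimate and, if nonlinear, tangential cone and Lipschitz conditions. On a mesh of size $h$, the bounds hold for every starting point and every iterate after the first $O(\log^2(1/h))$.

Suppose the solution has bounded variation and lies well inside the bounds, and that $\sigma$ stays above a suitable power of $h$. As $h\to0$, the error tends to zero in dimension three or more and becomes $O(\sigma)$ in dimension two. In dimension one the method can fail even as $\sigma\to0$. In dimension at least two, with slightly more than logarithmic oversampling, the restriction on $\sigma$ disappears if the solution has smoothness $s>a^2$, where $a<1$ is the smoothing order. This threshold is sharp over the class of problems considered.

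# 1 Introduction

## 1.1 Inverse problems and parameter choice

Let $X$ and $Y$ be real Hilbert spaces. We wish to estimate $x^*\in X$ from a noisy version $y$ of $y^*=F(x^*)$, where $F$ has no continuous inverse. Write
$$\Phi(x)=\|F(x)-y\|^2 .$$
Tikhonov regularization adds a penalty to $\Phi$, and the weight of that penalty must be chosen. By a theorem of Bakushinskii [3], no choice based on $y$ alone converges for all noise. A theory of such choices therefore needs a noise model.

## 1.2 Multiplicative regularization

Van den Berg, van Broekhoven and Abubakar [23] proposed multiplying the misfit by the penalty. Gorgin [9] analyzed the model $\Phi(x)\|x\|^2$ for linear $F$. Applications use a different factor, which measures the gradient and is updated at each step [22, 1, 17].

Let $\Omega=(0,1)^d$ and $X=L^2(\Omega)$. Divide $\Omega$ into $N=h^{-d}$ cubes of side $h\le1/2$, and let $X_h$ be the space of functions that are constant on each cube. For $x\in X_h$, let $Dx$ be the vector of forward differences in the $d$ coordinate directions. The differences are not divided by $h$, and a difference that would leave $\Omega$ is set to zero. We impose bounds through the sets
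$$\mathcal B=\{x\in X:\|x\|_\infty\le M\},\qquad \mathcal B_h=\mathcal B\cap X_h .$$

Given $x_n$, put $\Phi_n=\Phi(x_n)+\beta$ and
$$J_n(x)=(\Phi(x)+\beta)\int_\Omega\frac{|Dx|^2+\Phi_n/\lambda}{|Dx_n|^2+\Phi_n/\lambda}.\tag{1.2.1}$$
The usual method has $\beta=0$ and normalizes the misfit by $\lambda=\|y\|^2$. We also allow an offset $\beta\in[0,1]$.

At $x_n$, the gradient of $J_n$ equals that of $\Phi(x)+\int w_n|Dx|^2$, where
$$w_n=\frac{\Phi_n}{|Dx_n|^2+\Phi_n/\lambda}\qquad(w_n=0\text{ if }\Phi_n=0).\tag{1.2.2}$$
Linearizing $F$ gives the Gauss–Newton form of the method,
$$x_{n+1}=\operatorname*{argmin}_{x\in\mathcal B_h}\Big\{\|F(x_n)+F'(x_n)(x-x_n)-y\|^2+\int_\Omega w_n|Dx|^2\Big\}.\tag{1.2.3}$$

Each step is a convex quadratic program. However, $w_n$ is almost zero wherever $x_n$ jumps. A false edge therefore switches off the regularization that should remove it, and false edges might accumulate. This is the main difficulty in the analysis.

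## 1.3 Outline of the paper

Section 2 reviews earlier work. Section 3 assumes white noise of level $\sigma$ on $m\ge2N$ measurements, together with conditions (A1)–(A3) on the forward map and the solution. Its main result, Theorem 10, bounds the error of all late iterates from all starting points. It has two consequences for $d\ge2$.

* If $\sigma^2+\beta$ is at least a suitable power of $h$, the limiting error as $h\to0$ is $O(\sigma)$ for $d=2$ and zero for $d\ge3$. The degree of ill-posedness is arbitrary (Corollary 11).
* For smoothing order $a$ and solution smoothness $s\in(a^2,1)$, the error tends to zero uniformly in $\sigma\in[0,1]$, provided $m/(N\log N)\to\infty$ (Theorem 12). This covers the planar Radon transform and discontinuous images.

Section 4 shows that both $d\ge2$ and $s>a^2$ are needed for these uniform statements. It also treats severely ill-posed problems without (A1) and (A2), including inverse medium scattering. That result requires an $H^1$ solution, conditions linking the noise to the mesh, and steps solved without linearization.

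Throughout, convergence means that the error of the late iterates tends to zero. We do not claim that $\{x_n\}$ has a limit for fixed data.

# 2 Literature review

## 2.1 Multiplicative regularization

The method originated in inverse scattering [23, 22]. Gauss–Newton versions were developed in [10, 1, 17], often with a line search. Borcea, Garnier, Mamonov and Zimmerling [5] use such a version for radar and remark that the mesh size is the only parameter left to choose.

Orozco Rodríguez [20] and Gorgin [9] studied the method as a parameter choice rule. For the quadratic model it is the rule of Regińska [21]. Gorgin showed that this model works in finite dimensions when the noise is small and has a component outside the range. She repaired two failing examples by taking twice as many equations as unknowns, and left nonlinear problems for future work. Gockenbach and Gorgin [8] then proved weak convergence when a sufficient part of the noise lies outside the range, and strong convergence of a modified rule. We know of no earlier error bound for (1.2.3).

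## 2.2 Related methods

With $\Phi_n$ frozen, (1.2.3) is a half-quadratic iteration for a logarithmic penalty [6]. Morini and Negri [18] related such penalties to the Mumford–Shah functional. Error bounds for reweighted least squares [7], and for all stationary points of some nonconvex estimators [16], are known under null space or restricted convexity conditions. We assume no condition of that kind.

Random noise is known to permit regularization without the noise level [4, 13]. Jin and Wang [14] analyzed a Gauss–Newton method with a convex penalty and a heuristic stopping rule. We use the tangential cone condition of [11], and two-sided smoothing estimates as in [12].

The tangent inequality for the logarithm in Lemma 7 is the standard tool of half-quadratic methods, where it proves descent. We use it to show that old edges are forgotten at a definite rate. This requires no descent property.

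# 3 Multiplicative regularization for smoothing operators

## 3.1 Notation and assumptions

Let $\Lambda=(I-\Delta)^{1/2}$ with Neumann boundary conditions. For $L\ge1$, its spectral projector $\Pi_L$ for $[1,L]$ has rank at most $CL^d$. Let $P_h$ be the orthogonal projector onto $X_h$.

**Definition 1.** A *smoothing profile* of order $a>0$ is a continuous, positive, nonincreasing function $\varphi$ on $[1,\infty)$ such that $\varphi(1)=1$ and $\varphi(tL)\le C_0t^{-a}\varphi(L)$ for $t,L\ge1$. We write $\|v\|_\varphi=\|\varphi(\Lambda)v\|$.

The data are
$$y=y^*+e,\qquad e=\nu\sum_{j=1}^m\xi_j\psi_j,\qquad \nu=\frac{\sigma}{\sqrt m},\qquad 0\le\sigma\le1,\qquad m\ge2N.\tag{3.1.1}$$
Here the $\psi_j\in Y$ are orthonormal and the $\xi_j$ are independent standard normal variables. Thus $\mathbb E\|e\|^2=\sigma^2$.

We assume $C_0^{-1}\le\lambda\le C_0$, and $\lambda$ may depend on $y$. If $\|y^*\|$ is bounded above and away from zero, then $\lambda=\|y\|^2$ satisfies such bounds outside an event of probability $C\exp(-cm)$. Since the iterates are bounded, that event does not affect our upper bounds.

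The map $F:\mathcal B\to Y$ and the linear maps $F'(x):X_h\to Y$ may depend on $h$. In this section we assume the following.

**(A1)** $\|F(x)-F(x')\|\le C_0\|x-x'\|_\varphi$ for $x,x'\in\mathcal B$, and
$$C_0^{-1}\|v\|_\varphi\le\|F'(x)v\|\le C_0\|v\|_\varphi\qquad(x\in\mathcal B_h,\ v\in X_h).$$

**(A2)** For $x,x'\in\mathcal B_h$ and $v\in X_h$,
$$\|F(x')-F(x)-F'(x)(x'-x)\|\le\tfrac1{10}\|F(x')-F(x)\|,$$
$$\|(F'(x)-F'(x'))v\|\le C_0\|x-x'\|_\varphi\|v\|_\infty .$$

**(A3)** $\|x^*\|_\infty\le3^{-d}M$, and for some $s\in(0,1)$ we have $\|(I-\Pi_L)x^*\|\le C_0L^{-s}$ for all $L\ge1$.

Condition (A2) is automatic for linear maps. Bounded functions of bounded variation have $s=1/2$. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $d,M,a,s,C_0$. Conditions (A1) and (A2) imply
$$\|F(x)-F(x')\|\ge c\|x-x'\|_\varphi\qquad(x,x'\in\mathcal B_h).\tag{3.1.2}$$

**Example 2.** The following problems satisfy (A1) and (A2).

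1. Gaussian blur with reflecting boundaries, $F=\exp(t\Delta)$, has $\varphi(L)=\exp(-t(L^2-1))$. This profile has every order $a$.

2. The planar Radon transform has $\varphi(L)=L^{-1/2}$. Indeed, $\|Fv\|\asymp\|v\|_{H^{-1/2}(\mathbb R^2)}$ for $v$ supported in $\overline\Omega$ [19, Theorem II.5.1]. The latter norm is dual to that of $H^{1/2}(\Omega)$, the domain of $\Lambda^{1/2}$.

3. Let $d\le3$, $M\le1/21$ and $L_x=\Lambda^2+x$. The nonlinear map $F(x)=L_x^{-1}1$ has $\varphi(L)=L^{-2}$. To check this, use
$$F'(x)v=-L_x^{-1}(vF(x)),\qquad F(x')-F(x)=-L_x^{-1}((x'-x)F(x')),$$
$$(F'(x)-F'(x'))v=L_x^{-1}\big(v(F(x')-F(x))+(x'-x)F'(x')v\big).$$
We have $\|L_x^{-1}f\|\asymp\|\Lambda^{-2}f\|$. The domain of $\Lambda^2$ is an algebra in which $F(x)$ and $1/F(x)$ are uniformly bounded. The cone constant is at most $2M/(1-M)$.

We measure the error by
$$\operatorname{Err}(k)=\sup\{\|x_n-x^*\|^2:\ x_0\in\mathcal B_h,\ n\ge k\}.$$
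Without an argument, $\operatorname{Err}$ means $\operatorname{Err}(C\log^2(1/h))$ for a sufficiently large $C$. Expectations of these suprema may be read as outer expectations.

The following quantities appear only in the analysis. When $\sigma^2+\beta>0$, put
$$\varepsilon^2=\sigma^2+\beta,\qquad \ell=2+\log\Big(1+\frac{4dM^2}{\varepsilon^2}\Big),\qquad\tau^2=\frac{\varepsilon^2}{\ell}\le1,$$
$$G(u)=\int_\Omega\min\{|Du|^2,\tau^2\},\qquad \mu(L)^2=\frac1{(hL)^2}+\frac1{\tau^2hL}.$$
Define two frequencies $K$ and $R$ by
$$\varphi(K)=hK,\qquad\varphi(R)\mu(R)=1.\tag{3.1.3}$$
Both are unique, with $1\le K\le1/h$ and $R\ge K$. Also $K\to\infty$ as $h\to0$. Finally, put
$$A=\varphi(K)^2K^{-2s}=h^2K^{2-2s}\ge h^2 .$$

## 3.2 Preliminaries

We will use the Sudakov–Fernique inequality in the following form.

**Theorem 3** ([2, Theorem 2.2.3]). *Let $(Z_t)$ and $(Z'_t)$ be continuous Gaussian processes on a compact metric space, with the same mean function. If $\mathbb E(Z_t-Z_u)^2\le\mathbb E(Z'_t-Z'_u)^2$ for all $t,u$, then $\mathbb E\sup Z_t\le\mathbb E\sup Z'_t$.*

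We first construct an admissible approximation of $x^*$.

**Lemma 4.** *There is a deterministic $\bar x\in\mathcal B_h$ such that*
$$\|\bar x-x^*\|\le CK^{-s},\qquad \|\bar x-x^*\|_\varphi^2+\|D\bar x\|^2\le CA .$$

*Proof.* Extend $x^*$ evenly and periodically. Let $v$ be its de la Vallée Poussin mean of order $\lceil K\rceil$ in each variable. The one-dimensional kernel has $L^1$ norm at most 3, so $v\in\mathcal B$. The Fourier multiplier takes values in $[0,1]$, equals 1 on the range of $\Pi_K$, and vanishes at frequencies above $CK$. Hence (A3) gives
$$\|v-x^*\|\le CK^{-s},\qquad\|v-x^*\|_\varphi\le C\varphi(K)K^{-s}.$$
Summing (A3) over dyadic frequencies gives $\|\nabla v\|\le CK^{1-s}$.

Take $\bar x=P_hv$. Then $\|\bar x-v\|+\|D\bar x\|\le Ch\|\nabla v\|\le C\sqrt A$. The claims follow because $\varphi\le1$. ∎

The next lemma shows that $G$ controls high frequencies, although it charges all large jumps equally. This is where the bound constraint is essential.

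**Lemma 5.** *Let $u\in X_h$. If $\|u\|_\infty\le2M$ and $1\le L\le1/h$, then*
$$\|(I-\Pi_L)u\|^2\le C\mu(L)^2G(u).\tag{3.2.1}$$
*Moreover, every $u\in X_h$ satisfies*
$$\|u\|\le Ch^{-a}\|\Lambda^{-a}u\|.\tag{3.2.2}$$

*Proof.* Extend $u$ evenly and periodically. Let $\omega(t)$ be the supremum of $\|u(\cdot+z)-u\|$ over $|z|_\infty\le t$, with the norm taken over one period. If $k\in\mathbb Z^d$ and $1+\pi^2|k|^2>L^2\ge1$, the average of $|\exp(i\pi k\cdot z)-1|^2$ over $|z|_\infty\le1/L$ is at least $c$. Parseval's identity gives
$$\|(I-\Pi_L)u\|\le C\omega(1/L).$$

The increment of $u$ over a distance $jh$ along an axis is a sum of $j$ differences $t_i$, and its size is at most $4M$. Thus
$$\Big(\sum t_i\Big)^2\le\Big(j+\frac{16M^2}{\tau^2}\Big)\sum\min\{t_i^2,\tau^2\}.$$
Indeed, Cauchy–Schwarz applies if all $|t_i|\le\tau$, and the bound $4M$ applies otherwise. After integration, the squared norm of this increment is at most $C(j^2+j/\tau^2)G(u)$.

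For a shift by $t$ along an axis, the squared norm of the increment is affine in $t$ between consecutive multiples of $h$. We therefore only need $j\le2/(hL)$. Adding the $d$ directions proves (3.2.1).

For arbitrary $u\in X_h$, the same affine dependence gives $\omega(t)^2\le C(t/h)\|u\|^2$ when $t\le h$. Hence $\|u\|\le2\|\Pi_{C/h}u\|$ for a large $C$, which proves (3.2.2). ∎

We next show that the misfit cannot collapse. This is a nonlinear counterpart of the noise condition in [9, 8].

**Lemma 6.** *With probability at least $1-2\exp(-N)$, the weights satisfy*
$$c\,\frac{\varepsilon^2}{\varepsilon^2+|Dx_n|^2}\le w_n\le C_0\tag{3.2.3}$$
*for all starting points and all $n$.*

*Proof.* The upper bound always holds. Since $1/w_n=1/\lambda+|Dx_n|^2/\Phi_n$, it suffices to prove $\Phi\ge\theta^2\sigma^2$ on $\mathcal B_h$ for a constant $\theta\in(0,1/4]$. We may assume $\sigma>0$.

Gaussian concentration gives $\|e\|\le3\sigma$ outside an event of probability $\exp(-2m)$. By (3.1.2), the set
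$$\Sigma=\{x\in\mathcal B_h:\|F(x)-y^*\|\le4\sigma\}$$
has diameter at most $C\sigma$ in the $N$-dimensional Euclidean space $(X_h,\|\cdot\|_\varphi)$. By (A1), $F(\Sigma)$ is covered by $(C/\theta)^N$ balls of radius $\theta\sigma$.

If $\|e\|\le3\sigma$ and $\Phi(x)<\theta^2\sigma^2$, then $x\in\Sigma$. So $y$ lies within $2\theta\sigma$ of one of the centers. Bounding the Gaussian density by its maximum, this has probability at most $(4\theta)^m$ for each center. Since $m\ge2N$, the total is at most $(16C\theta)^N$. This is at most $\exp(-N)$ for small $\theta$. ∎

## 3.3 Analysis of the iteration

Put
$$b_{n+1}=\int w_n|Dx_{n+1}|^2,\qquad p_n=\tau^2\int\log\Big(1+\frac{|Dx_n|^2}{\varepsilon^2}\Big)\le2 .$$
A single step controls only $b_{n+1}$, which barely sees the edges already present in $x_n$. The quantity $p_n$ records those edges. The following key lemma says that $p_n$ decays unless the penalty $b_{n+1}$ sustains it.

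**Lemma 7.** *For any sequence in $\mathcal B_h$ and any weights satisfying (3.2.3),*
$$p_{n+1}\le\Big(1-\frac1\ell\Big)p_n+\frac{C_1}{\ell}\,b_{n+1},\qquad G(x_{n+1})\le C(b_{n+1}+p_n).\tag{3.3.1}$$

*Proof.* Let $z_n=|Dx_n|^2/\varepsilon^2\le4dM^2/\varepsilon^2$. For $z>0$ we have $(1+1/z)\log(1+z)\le1+\log(1+z)$. Hence
$$\frac{z_n}{1+z_n}\ge\frac1\ell\log(1+z_n).$$
Concavity of the logarithm now gives
$$\log(1+z_{n+1})\le\log(1+z_n)+\frac{z_{n+1}-z_n}{1+z_n}\le\Big(1-\frac1\ell\Big)\log(1+z_n)+\frac{z_{n+1}}{1+z_n}.$$
By (3.2.3), the integral of the last term is at most $Cb_{n+1}/\varepsilon^2$. Integrating and multiplying by $\tau^2$ proves the first inequality.

On $\{z_n\le1\}$ we have $w_n\ge c$, so this set contributes at most $Cb_{n+1}$ to $G(x_{n+1})$. Its complement contributes at most $\tau^2|\{z_n>1\}|\le p_n/\log2$. ∎

Now define
$$r_n=\|F(x_n)-F(\bar x)\|,\qquad E_n=r_n^2+b_n\quad(n\ge1),\qquad Z(x,x')=\langle e,F'(x)(x'-\bar x)\rangle .$$

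**Lemma 8.** *For every realization of the noise and every $n\ge0$,*
$$E_{n+1}\le\tfrac1{10}r_n^2+CA+5Z(x_n,x_{n+1}).\tag{3.3.2}$$

*Proof.* Write $F_n(x)=F(x_n)+F'(x_n)(x-x_n)$ and $\alpha=\|F(\bar x)-y^*\|\le C\sqrt A$. Comparing $x_{n+1}$ with $\bar x$ in (1.2.3), and using $w_n\le C_0$, we obtain
$$\|F_n(x_{n+1})-y^*\|^2+b_{n+1}\le\|F_n(\bar x)-y^*\|^2+CA+2Z(x_n,x_{n+1}).$$
The cone condition gives
$$\|F_n(\bar x)-y^*\|\le0.1r_n+\alpha,\qquad 0.9r_{n+1}\le\|F_n(x_{n+1})-y^*\|+0.1r_n+\alpha .$$
Consequently
$$\|F_n(\bar x)-y^*\|^2\le0.02r_n^2+2\alpha^2,\qquad\|F_n(x_{n+1})-y^*\|^2\ge0.4r_{n+1}^2-0.02r_n^2-2\alpha^2 .$$
Substitute these bounds and divide by $0.4$. ∎

The iterates depend on the noise, so $Z$ must be bounded uniformly. Put
$$V(x)=\|x-\bar x\|_\varphi^2+G(x-\bar x),\qquad \mathcal N=\frac Nm\Big(\sigma^2(hR)^{d-2}+\ell\,(hR)^{\min\{d-1,a\}}\Big).$$

**Lemma 9.** *For $\kappa>0$, let*
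$$W=\sup_{x,x'\in\mathcal B_h}\{5Z(x,x')-\kappa V(x)-\kappa V(x')\}\ge0 .$$
*If $hR\le1$, then $\mathbb EW\le C\kappa^{-1}\varphi(R)^2\mathcal N$.*

*Let $W'$ be defined in the same way with the term $G$ omitted from $V$. Then $\mathbb EW'\le C\kappa^{-1}\nu^2N$, with no condition on $R$ or $\varepsilon$.*

*Proof.* We have
$$Z(x,x')-Z(z,z')=\big\langle e,\ F'(x)(x'-z')+(F'(x)-F'(z))(z'-\bar x)\big\rangle .$$
By (A1) and (A2), its variance is at most $C\nu^2(\|x-z\|_\varphi^2+\|x'-z'\|_\varphi^2)$. Let $g$ and $g'$ be independent centered Gaussian processes with covariance $\langle u,v\rangle_\varphi$. Theorem 3 compares $5Z$ with $C\nu(g(x-\bar x)+g'(x'-\bar x))$, after the same penalty is subtracted from both. This gives
$$\mathbb EW\le2\,\mathbb E\sup_{x\in\mathcal B_h}\{C\nu g(x-\bar x)-\kappa V(x)\}.\tag{3.3.3}$$
On a subspace of dimension $k$, the norm of $g$ with respect to $\|\cdot\|_\varphi$ has second moment $k$. Taking the subspace $X_h$ in the version of (3.3.3) without $G$ proves the bound for $W'$.

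For $W$, let $L_j=2^jR$ for $0\le j\le J$, where $L_J\le1/h<2L_J$. Split $u=x-\bar x$ into the pieces
$$\Pi_Ru,\qquad(\Pi_{L_{j+1}}-\Pi_{L_j})u\quad(0\le j<J),\qquad(I-\Pi_{L_J})u .$$
The first piece has $\varphi$-norm at most $\sqrt{V(x)}$ and lies in a space of dimension at most $CR^d$. The piece starting at $L_j$ has $\varphi$-norm at most $C\varphi(L_j)\mu(L_j)\sqrt{V(x)}$, by (3.2.1). It lies in a fixed space of dimension at most $CL_j^d$. For the last piece, this space is $(I-\Pi_{L_J})X_h$.

Since $\varphi(R)\mu(R)=1$, it follows that $g(x-\bar x)\le\Gamma\sqrt{V(x)}$ for all $x\in\mathcal B_h$, where
$$(\mathbb E\Gamma^2)^{1/2}\le C\sum_{j=0}^JL_j^{d/2}\varphi(L_j)\mu(L_j).$$
By (3.3.3), $\mathbb EW\le C\kappa^{-1}\nu^2\mathbb E\Gamma^2$.

Now use $\varphi(L_j)\le C_02^{-ja}\varphi(R)$ and $\sigma/\tau\le\sqrt\ell$. They give
$$\frac{\nu(\mathbb E\Gamma^2)^{1/2}}{\varphi(R)}\le C\sqrt{\frac Nm}\sum_{j=0}^J2^{-ja}\Big(\sigma(hL_j)^{(d-2)/2}+\sqrt\ell\,(hL_j)^{(d-1)/2}\Big).$$
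Because $hL_j\le1$, we have $\sum_j2^{-ja}(hL_j)^q\le C(hR)^{\min\{q,a/2\}}$ for real $q$. Square the resulting bound and use
$$\sigma^2(hR)^{\min\{d-2,a\}}\le\sigma^2(hR)^{d-2}+(hR)^a .$$
This gives $\nu^2\mathbb E\Gamma^2\le C\varphi(R)^2\mathcal N$. ∎

We can now prove the main result.

**Theorem 10.** *Assume (3.1.1) and (A1)–(A3). If $\sigma^2+\beta>0$ and $hR\le1$, then the iteration (1.2.3) satisfies*
$$\mathbb E\operatorname{Err}\big(4\ell\log\tfrac1h\big)\le C\,\frac{\varphi(K)^2}{\varphi(R)^2}K^{-2s}+C\,\frac Nm\Big(\sigma^2(hR)^{d-2}+\ell\,(hR)^{\min\{d-1,a\}}\Big).\tag{3.3.4}$$

*Proof.* Work on the event of Lemma 6, and let $x_0$ be arbitrary. We have $G(u+v)\le2G(u)+2G(v)$ and $G(\bar x)\le CA$. Thus (3.1.2) and Lemma 7 give
$$V(x_{n+1})\le C(E_{n+1}+p_n+A)\qquad(n\ge0).\tag{3.3.5}$$

In (3.3.2), bound $5Z$ by $W+\kappa V(x_n)+\kappa V(x_{n+1})$ and apply (3.3.5). For a sufficiently small constant $\kappa$, we obtain
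$$E_{n+1}\le\frac14E_n+\frac{p_{n-1}+p_n}{24C_1}+U\qquad(n\ge1),\qquad U=C(A+W).\tag{3.3.6}$$

Put $\rho=1-1/(2\ell)\ge3/4$ and $H_n=4U+C_2\rho^n$. We claim that
$$E_n\le H_n\quad(n\ge1),\qquad p_n\le2C_1H_n\quad(n\ge0).$$
The quantities $E_1,p_0,p_1$ are bounded by a constant, so the initial cases hold if $C_2$ is large. For the induction step, note that $H_n\le H_{n+1}/\rho$. Then (3.3.6) gives
$$E_{n+1}\le\Big(\frac13+\frac1{12}\Big(\frac{16}9+\frac43\Big)+\frac14\Big)H_{n+1}\le H_{n+1}.$$
Since $1-1/\ell\le\rho^2$ and $b_{n+1}\le E_{n+1}$, Lemma 7 gives
$$p_{n+1}\le2C_1\Big(\rho+\frac1{2\ell}\Big)H_{n+1}=2C_1H_{n+1}.$$
This proves the claim.

For $n\ge4\ell\log(1/h)$ we have $\rho^n\le h^2\le A$. Hence $V(x_n)\le C(A+W)$ by (3.3.5). Splitting at frequency $R$ and using (3.2.1), we get
$$\|x_n-\bar x\|^2\le\frac{\|x_n-\bar x\|_\varphi^2}{\varphi(R)^2}+C\mu(R)^2G(x_n-\bar x)\le\frac{C(A+W)}{\varphi(R)^2}.$$
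The right side depends on neither $x_0$ nor $n$. Lemmas 4 and 9 now bound the contribution of this event by the right side of (3.3.4).

The exceptional event contributes at most $8M^2\exp(-N)\le Ch^2\le CK^{-2s}$. ∎

## 3.4 Rate of convergence

The first consequence holds for every degree of ill-posedness.

**Corollary 11.** *Assume (3.1.1) and (A1)–(A3). Fix $\gamma$ with*
$$0<\gamma<\min\Big\{1,\ 2a,\ \frac{a+2s}{a+1}\Big\},$$
*and suppose $\sigma^2+\beta\ge h^\gamma$. For small $h$, with constants depending also on $\gamma$,*
$$\mathbb E\operatorname{Err}\le\begin{cases}C(K^{-2s}+h^c+\sigma^2),&d=2,\\ C(K^{-2s}+h^c),&d\ge3.\end{cases}$$

*Proof.* We have $\ell\le C\log(1/h)$, so $\tau^{-2}\le Ch^{-\gamma}\log(1/h)$. From (3.1.3) and $\varphi(R)\le C_0R^{-a}$, at least one of
$$(hR)^{2a+2}\le Ch^{2a},\qquad(hR)^{2a+1}\le Ch^{2a}/\tau^2$$
holds. Thus $hR\le Ch^c$, and Theorem 10 applies. Its second term has the required size.

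For the first term, $R\ge K$ implies
$$\frac{\varphi(K)^2}{\varphi(R)^2}=(hK)^2\mu(R)^2\le1+\frac{hK}{\tau^2}.\tag{3.4.1}$$
Since $1\le K\le Ch^{-1/(a+1)}$, the choice of $\gamma$ gives $hK^{1-2s}/\tau^2\le Ch^c$. ∎

For example, consider Gaussian deblurring of a planar image of bounded variation that satisfies (A3). With $\beta=0$ and any fixed $\sigma>0$, the root mean square error on fine meshes is $O(\sigma)$, although the problem is exponentially ill-posed. This is possible because the number of measurements grows as the mesh is refined.

The offset $\beta=h^\gamma$ makes Corollary 11 valid for every $\sigma\in[0,1]$ and uses no information about the noise. For mildly ill-posed problems no offset is needed.

**Theorem 12.** *Assume (3.1.1) and (A1)–(A3), with $d\ge2$, $\varphi(L)=L^{-a}$ and $s>a^2$. Let $\beta=0$. Then, for every $\sigma\in[0,1]$,*
$$\mathbb E\operatorname{Err}\le C\Big(h^{2(s-a^2)/(a+1)}+\frac{N\log N}m\Big).\tag{3.4.2}$$

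*Proof.* Here $K=h^{-1/(a+1)}$, so $h^{-2a}A=h^{2(s-a^2)/(a+1)}$.

Suppose first that $\sigma>0$ and $hR\le1$. Then $\varphi(R)\ge h^a$, and (3.1.3) gives $\tau\ge h^a$. Hence $\ell\le C\log N$, and Theorem 10 gives (3.4.2).

Suppose next that $\sigma>0$ and $hR>1$. Then
$$1<\varphi(1/h)^2\mu(1/h)^2\le2h^{2a}/\tau^2,$$
so $\sigma^2\le2h^{2a}\ell$. If $\sigma\ge h^a$, then $\ell\le C\log N$. In either case,
$$\sigma^2\le Ch^{2a}\log N .$$
This also holds for $\sigma=0$, so we treat that case at the same time.

Apply Lemma 8 with the variable $W'$ of Lemma 9. For small $\kappa$, (3.1.2) gives
$$r_{n+1}^2\le\tfrac12r_n^2+C(A+W').$$
Thus $\|x_n-\bar x\|_\varphi^2\le C(A+W')$ for $n\ge C\log(1/h)$. By (3.2.2) and Lemma 4,
$$\mathbb E\operatorname{Err}\le Ch^{-2a}\Big(A+\frac{\sigma^2N}m\Big),$$
which gives (3.4.2). ∎

For the planar Radon transform and $s=1/2$, the bound is $C(h^{1/3}+N\log N/m)$ at every noise level $\sigma\le1$.

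# 4 Limits of the method and severely ill-posed problems

## 4.1 The role of the dimension

Let $\varphi(L)=L^{-a}$ and fix $\sigma>0$. By (3.4.1), $R\asymp K$ for small $h$. The first noise term in (3.3.4) is then of order
$$\nu^2K^{d+2a}=\frac Nm\,\sigma^2h^{a(d-2)/(a+1)} .$$
We show that this term cannot be improved, even by choosing the best starting point and the best stopping index.

**Theorem 13.** *Assume (3.1.1). Let $F$ be bounded and linear, and let it satisfy (A1) with $\varphi(L)=L^{-a}$ and $a>d/2$. Suppose $F(X_h)\subset\operatorname{span}\{\psi_1,\dots,\psi_m\}$. Let $x^*$ be a constant with $|x^*|\le M/2$. If $h$ and $\nu$ are sufficiently small, then*
$$\mathbb E\inf_{x_0\in\mathcal B_h,\ n\ge1}\|x_n-x^*\|^2\ge c\min\Big\{1,\ \frac Nm\,\sigma^2h^{a(d-2)/(a+1)}\Big\}.$$

*Proof.* Assume $\nu>0$, and let
$$L=\big\lfloor c_1\min\{K,\nu^{-2/(d+2a)}\}\big\rfloor$$
with $c_1$ small. Fix an integer $k\ge a/2$ and a nonzero $\chi\in\Delta^kC_c^\infty(\Omega)$. Let $\chi_j$ be its rescaled copies on the $L^d$ cubes of side $1/L$.

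For $v=\sum t_j\chi_j$, we have $\|v\|\asymp L^{-d/2}|t|$ and $\|\Lambda^qv\|\le CL^q\|v\|$ for $|q|\le2k$. The last bound follows from scaling for $q=\pm2k$ and from interpolation in between. Since $\|v\|^2\le\|\Lambda^av\|\|\Lambda^{-a}v\|$, we obtain $\|v\|_\varphi\asymp L^{-a}\|v\|$. Also,
$$\|v-P_hv\|+\|DP_hv\|\le ChL\|v\|\le Cc_1^{a+1}L^{-a}\|v\|.$$
For small $c_1$, the function $v_t=P_hv$ therefore satisfies
$$\|Fv_t\|\asymp L^{-a-d/2}|t|,\qquad\|Dv_t\|\le CL^{-a-d/2}|t| .$$

Let each $t_j$ range over $\pm c_2\nu L^{a+d/2}$. These values have size at most $c_2$, so $x^*+v_t\in\mathcal B_h$ for small $c_2$. Theorem 3, applied to $c\nu L^{-a-d/2}\sum t_j\xi'_j$ with independent standard normal $\xi_j'$, gives
$$\mathbb E\max_t\langle e,Fv_t\rangle\ge cc_2\nu^2L^d .$$
On the other hand, $\|Fv_t\|^2+C_0\|Dv_t\|^2\le Cc_2^2\nu^2L^d$. Fixing $c_2$ small, we find that
$$\Theta=\max_t\{2\langle e,Fv_t\rangle-\|Fv_t\|^2-C_0\|Dv_t\|^2\}$$
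satisfies $\mathbb E\Theta\ge c\nu^2L^d$.

Let $u=x_n-x^*$ with $n\ge1$. Compare $x_n$ with $x^*+v_t$ in (1.2.3), and use $0\le w_{n-1}\le C_0$. For any $L'\ge1$, this gives
$$\Theta\le2\langle e,Fu\rangle-\|Fu\|^2\le C\|\Lambda^a\Pi_{L'}F^*e\|^2+2\|(I-\Pi_{L'})F^*e\|\,\|u\| .$$
Expanding in the eigenfunctions of $\Lambda$ and using $2a>d$, we have
$$\mathbb E\|\Lambda^a\Pi_{L'}F^*e\|^2\le C\nu^2(L')^d,\qquad\mathbb E\|(I-\Pi_{L'})F^*e\|^2\le C\nu^2(L')^{d-2a}.$$

Choose $L'=c_3L$ with $c_3$ small. Then $L'\ge1$ for small $h$ and $\nu$. Take the infimum over $x_0$ and $n$, take expectations, and apply Cauchy–Schwarz. The result is $\mathbb E\inf\|u\|^2\ge c\nu^2L^{d+2a}$, as required. ∎

Thus, when $m\asymp N$, the term $\sigma^2$ in Corollary 11 is necessary for $d=2$. For $d=1$, the error in Theorem 13 stays away from zero whenever $\sigma^2\ge h^{a/(a+1)}$, even if $\sigma\to0$.

## 4.2 Counter-example

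The bound (3.4.2) is uniform over all $F$ and $x^*$ satisfying the assumptions. For $s\le a^2$ there is no uniform convergence, even with exact data.

**Theorem 14.** *Let $\varphi(L)=L^{-a}$, $s\in(0,1)$ and $s\le a^2$. Let $\sigma=\beta=0$ and $\lambda=\|y\|^2$. There is a constant $C_0$ with the following property. For all small $h$, there are a linear $F$ and a solution $x^*$ satisfying (A1)–(A3), with $\|y\|=1$, such that (1.2.3) has a fixed point $x$ with $\|x-x^*\|\ge M/5$.*

*Proof.* Put $\delta=h^a$, and recall that $hK^{a+1}=1$. We build $x$ from a small smooth wave $x^{(1)}$ and a large oscillation $x^{(2)}$. Both depend only on the first coordinate $z$, and their differences will have disjoint supports. Set
$$x=\tfrac12\,3^{-d}M+x^{(1)}+x^{(2)},\qquad w=\frac{\delta^2}{\delta^2+|Dx|^2}.$$

*The smooth wave.* Fix $0\ne\psi\in C_c^\infty(0,1/3)$. Let $f=\delta K^a\psi(z)\sin Kz$ and $x^{(1)}=P_hf$. The cosine coefficients of $f$ decay rapidly away from frequency $K$, so
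$$\|\Lambda^qf\|\le C_q\delta K^{a+q}\qquad(q\in\mathbb R).$$
In particular, $\|f\|_\varphi\le C\delta$ and $\|f-P_hf\|\le C\delta$. Compactness of $\Lambda^{-a}$ gives $\|\Lambda^{-a}(I-P_h)\|\to0$, so $\|f-P_hf\|_\varphi=o(\delta)$. Also $\|f\|_\infty\to0$.

On the slab $ih\le z<(i+1)h$, the difference of $x^{(1)}$ equals $\delta t(ih)$, where
$$t(z)=\frac1{\delta h}\int_0^h\big(f(z+h+\zeta)-f(z+\zeta)\big)\,d\zeta .$$
We have $t=\psi\cos Kz+o(1)$ uniformly, and $|t^{(j)}|\le C_jK^j$. Hence $\int w|Dx^{(1)}|^2\ge c\delta^2$.

The function $\eta=t/(1+t^2)$ is compactly supported in $(0,1/3)$ and satisfies the same derivative bounds. For $v\in X_h$, summation by parts gives
$$\Big|\int wDx^{(1)}\cdot Dv\Big|=\delta h\,\Big|\int\eta'(z-h)\,v\Big|\le C\delta hK^{1+a}\|v\|_\varphi=C\delta\|v\|_\varphi .$$

*The oscillation.* Fix an integer $k\ge a$. Take the function equal to $(-1)^i$ on the slabs contained in $1/2\le z\le3/4$ and zero elsewhere. Let $x^{(2)}$ be $2^{-k-1}M$ times its $k$th forward difference. Then $|x^{(2)}|\le M/2$, with equality on a set of measure $1/4-O(h)$. In particular, $x\in\mathcal B_h$ for small $h$.

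Moving the differences onto a test function gives $\|\Lambda^{-k}x^{(2)}\|\le Ch^k$. By interpolation, $\|x^{(2)}\|_\varphi\le C\delta$. Every nonzero value of $|Dx^{(2)}|$ is at least $2^{-k-1}M$, so $|wDx^{(2)}|\le C\delta^2$. By (3.2.2),
$$\Big|\int wDx^{(2)}\cdot Dv\Big|\le C\delta^2\|v\|\le C\delta\|v\|_\varphi\qquad(v\in X_h).$$

*The solution.* The two estimates show that there is $g\in X_h$ with $\|g\|_\varphi\le C\delta$ and
$$\langle g,v\rangle_\varphi=-\int wDx\cdot Dv\qquad(v\in X_h).\tag{4.2.1}$$
It satisfies
$$\langle g,1\rangle_\varphi=0,\qquad-\delta^2\le\langle g,x\rangle_\varphi\le0,\qquad-\langle g,f\rangle_\varphi=\int w|Dx^{(1)}|^2+o(\delta^2)\ge c\delta^2 .$$
We can therefore choose $b\in(0,C]$ so that
$$x^*=\tfrac12\,3^{-d}M+bf,\qquad u=x-x^*$$
satisfy $\langle g,u\rangle_\varphi=\delta^2$. We have $\|u\|_\varphi\le C\delta$ and $\|u\|\ge\|x^{(2)}\|\ge M/5$. Condition (A3) holds because $\|\Lambda^sf\|\le Ch^{(a^2-s)/(a+1)}\le C$.

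*The operator.* Let $Y$ be the completion of $X$ in $\|\cdot\|_\varphi$. Decompose $v\in Y$ orthogonally as $v=v_\perp+\alpha u$. Then $|\alpha|\delta^2\le|\langle g,v\rangle_\varphi|+C\delta\|v_\perp\|_\varphi$, and hence
$$\|v\|_\varphi^2\asymp\|v_\perp\|_\varphi^2+\delta^{-2}\langle g,v\rangle_\varphi^2 .\tag{4.2.2}$$
Define the self-adjoint operator
$$Sv=\kappa v_\perp+\delta^{-2}\langle g,v\rangle_\varphi\,g .$$
Since $\|x^*\|_\varphi\asymp1$ and $\langle g,x^*\rangle_\varphi=O(\delta^2)$, (4.2.2) gives $\|x^*_\perp\|_\varphi\asymp1$. So we can choose $\kappa\asymp1$ with $\langle Sx^*,x^*\rangle_\varphi=1$.

Put $F=S^{1/2}$. Condition (A1) follows from (4.2.2), and $\lambda=\|y\|^2=1$. Since $Su=g$, we have $\Phi(x)=\delta^2$. Thus the weight (1.2.2) at $x$ is $w$. Equation (4.2.1) says that the gradient of the quadratic in (1.2.3) vanishes at $x$, so $x$ is a fixed point. ∎

## 4.3 Problems without a two-sided estimate

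For many severely ill-posed problems, (A1) and (A2) are unavailable. Lemmas 5 and 7 do not involve $F$, so they still apply. Consider the step
$$x_{n+1}\in\operatorname*{argmin}_{x\in\mathcal B_h}\Big\{\Phi(x)+\int w_n|Dx|^2\Big\}.\tag{4.3.1}$$
For linear $F$ this is (1.2.3). For nonlinear $F$ it is an idealization, since it requires a global minimizer. Here $\operatorname{Err}$ includes all choices of minimizers, and constants may depend on $F$ and $x^*$.

**Theorem 15.** *Let $F:\mathcal B\to Y$ be independent of $h$, injective, and Lipschitz for the $L^2$ norm. Suppose there is $q>0$ such that, for $0<t\le1/2$, the set $F(\mathcal B)$ lies within distance $t$ of a subspace of dimension at most $C_0\log^q(1/t)$. Let $x^*\in\mathcal B\cap H^1(\Omega)$, and assume (3.1.1). If $h\to0$ with*
$$\sigma^2+\beta\ge h\log(1/h),\qquad\nu^2\log^q(1/h)\le h^2,\tag{4.3.2}$$
*then $\mathbb E\operatorname{Err}\to0$ for the iteration (4.3.1).*

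*Proof.* Let $Q$ be the orthogonal projector onto the subspace corresponding to $t=h^2$. Put $U=h^2+\|Qe\|^2+h^2\|e\|$, so that $\mathbb EU\le Ch^2$.

Write $r(x)=\|F(x)-y^*\|$. For $x\in\mathcal B$,
$$|\langle e,F(x)-y^*\rangle|\le\|Qe\|r(x)+2h^2\|e\|,$$
and therefore
$$\big|\Phi(x)-\|e\|^2-r(x)^2\big|\le\tfrac12r(x)^2+4U.\tag{4.3.3}$$
With probability tending to one, $\|e\|^2\ge\sigma^2/2$ and $4U\le\varepsilon^2/4$. On this event $\Phi+\beta\ge\varepsilon^2/4$, so (3.2.3) holds.

Compare $x_{n+1}$ with $P_hx^*$. Since $r(P_hx^*)+\|DP_hx^*\|\le Ch$, (4.3.3) gives
$$r(x_{n+1})^2+b_{n+1}\le CU .$$
Lemma 7 then gives $p_n\le CU+2\exp(-n/\ell)$. By (4.3.2), $\ell\le C\log(1/h)$ and $\tau^2\ge ch$. For $n\ge C\log^2(1/h)$ we conclude that $G(x_n)\le CU$, and Lemma 5 gives
$$\|(I-\Pi_L)x_n\|^2\le\frac{CU}{h^2L}\qquad(1\le L\le1/h).$$

Fix $T$ and restrict further to $U\le Th^2$. Any sequence of such iterates with $h\to0$ is relatively compact in $L^2$, and $r$ tends to zero along it. By continuity and injectivity, it converges to $x^*$. Thus $\operatorname{Err}\to0$ uniformly on these events.

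Their complements have probability at most $C/T+o(1)$, and $\operatorname{Err}\le4M^2$. Letting $T\to\infty$ completes the proof. ∎

For $d\ge3$, the second condition in (4.3.2) holds automatically when $h$ is small.

**Example 16.** Let $d=3$ and $M<1$, and extend $x$ by zero. Let $F(x)\in L^2(S^2\times S^2)$ be the far-field pattern for $\Delta u+k^2(1+x)u=0$ at a fixed wave number. The Lippmann–Schwinger equation is uniquely solvable, and $F$ is injective [15].

The inverses of the Lippmann–Schwinger operators on $C(\overline\Omega)$ are uniformly bounded over $\mathcal B$. Otherwise, compactness of the volume potential and weak compactness of $\mathcal B$ would produce a nonzero solution of a homogeneous equation. The resolvent identity then shows that $F$ is Lipschitz.

Truncate the Taylor series of the two plane waves in the far-field formula at degree $j$. This places $F(\mathcal B)$ within $C^j/j!$ of a space of dimension $O(j^4)$. Hence Theorem 15 applies with $q=4$. With $\beta=0$ and any fixed $\sigma\in(0,1]$, the iteration (4.3.1) recovers every contrast in $\mathcal B\cap H^1(\Omega)$ as $h\to0$.

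# 5 Conclusions

## 5.1 Summary and conclusions

Under white noise, bound constraints and (A1)–(A3), we have bounded the error of the edge-preserving multiplicative iteration without a stopping rule or a good initial guess.

The proof explains where the regularization comes from. Away from edges, the penalty is close to $\lambda h^2\int|\nabla x|^2$, so the mesh supplies the regularization parameter. The misfit sets the level at which a difference counts as an edge, and oversampling keeps that level from collapsing. Lemma 7 then prevents edges from accumulating.

When $m\asymp N$, the variance of each noise coordinate is of order $\sigma^2h^d$. Its ratio to $h^2$ is what makes $d=2$ the critical dimension.

## 5.2 Future work

Our bounds show that reweighting preserves convergence in the stated regimes. They do not show that it improves on quadratic regularization, as experiments suggest it does. The counter-example uses a special starting point, so a constant initial guess may converge under weaker conditions. Line searches, the contrast source formulation, and discontinuous solutions in Theorem 15 also remain open.
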